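# Modular Equivalence and the Value of Weight Structure in Deep Linear Gaussian Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can correlations among the weights of a random feature model improve its generalization? For ridgeless linear models with independent matrix-Gaussian layers, earlier work found that only the input covariance of the first layer can help. Here, we study ridge regression on deep linear features whose weights are centered and jointly Gaussian, allowing non-separable covariances and correlations between layers. We work with Gaussian data in the proportional limit, at fixed depth and positive ridge. We assume that each weight matrix has bounded expected norm and that the covariance matrix of its entries has vanishing operator norm. We prove that every such model can be replaced by a direct sum of independent unstructured networks, with no more neurons in total, while changing the error arbitrarily little on all bounded targets at once. For some task priors, these modular networks outperform every matrix-Gaussian model in the class. Their advantage is limited: for any bounded prior and with tuned ridge, the best model with structure only in its first layer has at most $25/16$ times the optimal error. This constant is sharp at every depth.

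## 1 Introduction

Random feature models (RFMs) offer a solvable setting in which to ask how the statistics of a network's weights shape what it can learn. For linear features with unstructured weights, the dependence of the generalization error on width, depth and sample size is well understood [2–4]. The weights of trained networks, however, are correlated, and their second-order statistics can account for much of the benefit of training [5].

Zavatone-Veth and Pehlevan [1] used the replica method to compute learning curves for deep linear RFMs with independent matrix-Gaussian layers. They found that correlations between the inputs of the first layer can lower the ridgeless error, and that the remaining structure cannot. They identified two settings beyond their analysis: covariances that do not separate into row and column factors, and correlations between layers.

Later work rederived these curves using free probability [6], obtained rigorous asymptotics for deep nonlinear features in terms of their population covariances [7], and developed Dyson equations for correlated linearizations [8]. These results evaluate a given model. Results on the *best* model concern narrower families. Wu and Xu [9] optimized the weighted ridge penalty, which corresponds to the first-layer covariance at infinite width. Ruben et al. [10] showed that dividing identically distributed features among separately trained ensemble members does not help when the ridge is tuned. Benefits of modular architectures have been studied for tasks that are themselves modular [11].

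To our knowledge, no previous work determines which errors general Gaussian weights can attain with a given number of neurons. We solve this problem under the regularity conditions of Assumption 2.1. Our contributions are the following:

- We give rigorous learning curves for non-separable and cross-layer covariances (Proposition 3.1). This step combines known tools, chiefly those of Bandeira, Boedihardjo and van Handel [12].

- We show that, at a given ridge and sample size, each such model is asymptotically matched on all bounded targets by a modular network with no more neurons (Theorem 4.1). The proof rests on a new inequality for the stability operator of the matrix Dyson equation.

- We reduce the optimal choice of weight covariance, for any bounded task prior, to a quasiconvex problem with two variables per input direction (Corollary 5.1).

- We show that structure beyond the first layer can lower the optimally tuned error by any fraction below $36\%$, and never by more than $36\%$ (Theorem 5.1).

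Together, these results show that the principle that the first layer suffices fails outside the matrix-Gaussian family, but remains true up to a sharp universal constant.

## 2 Preliminaries

We observe $p$ independent examples with $x\sim\mathcal N(0,\Sigma_0)$, $\Sigma_0\succ0$. In the whitened coordinates $z=\Sigma_0^{-1/2}x\in\mathbb R^{n_0}$, the labels are $y=\theta^\top z+\xi$, with independent noise $\xi\sim\mathcal N(0,\eta^2)$. The features are $F^\top z$, where

$$F^\top=W_L\cdots W_1,\qquad W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}.$$

The data covariance is thus absorbed into $W_1$. The weights are independent of the data. We write $K=FF^\top$, and call $N=n_1+\dots+n_L$ the number of neurons.

For the data matrix $Z\in\mathbb R^{p\times n_0}$, the readout $\hat v$ minimizes $p^{-1}\|ZFv-y\|^2+\lambda\|v\|^2$. The generalization error, averaged over data and weights, is

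$$\epsilon(\theta)=\mathbb E\|F\hat v-\theta\|^2 .$$

A *task prior* is a matrix $C\succeq0$ with $\|C\|=O(1)$. We write $\bar\epsilon$ for the average of $\epsilon(\theta)$ over targets with $\mathbb E\,\theta\theta^\top=C/p$.

**Assumption 2.1.** The parameters $L\ge1$, $\lambda>0$ and $\eta\ge0$ are fixed, and $p\to\infty$ with $n_0+N=O(p)$. The entries of $W_1,\dots,W_L$ are centered and jointly Gaussian, and for each $\ell$,

$$\mathbb E\|W_\ell\|=O(1),\qquad \|\operatorname{Cov}(\operatorname{vec}W_\ell)\|\to0 .$$

We call such a sequence of models *admissible*. For independent entries of variance $1/n$, the second norm is $1/n$, so the assumption leaves room for strong correlations. It places no further restriction on dependence between layers. Tied weights and transposed weights are both allowed.

Three subclasses will appear. Below, the $Z_\ell$ are independent standard Gaussian matrices.

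- A *matrix-Gaussian model* has $W_\ell=\Sigma_\ell^{1/2}Z_\ell\Gamma_\ell^{1/2}$. These are the models of [1].

- A *first-layer model* has a common hidden width $n$, with $W_1=Z_1\Gamma^{1/2}/\sqrt n$ and $W_\ell=Z_\ell/\sqrt n$ for $\ell\ge2$.

- A *modular model* splits the whitened input space into orthogonal subspaces. Each subspace feeds an independent first-layer model with its own width and with $\Gamma\propto I$. A single readout is trained on all the resulting features.

## 3 Asymptotic learning curves

We linearize the product of the weights, as is standard for RFMs [8]. On vectors $(x_0,\dots,x_L,y_1,\dots,y_L)$, with $x_\ell,y_\ell\in\mathbb R^{n_\ell}$, define symmetric matrices $A$ and $X$ by the quadratic forms

$$A:\quad \kappa\|x_0\|^2+\|x_L\|^2-2\sum_{\ell=1}^L y_\ell^\top x_\ell,\qquad\qquad X:\quad 2\sum_{\ell=1}^L y_\ell^\top W_\ell x_{\ell-1},$$

where $\kappa>0$. The covariance of the weights enters through the map $\mathcal S(T)=\mathbb E[XTX]$.

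Let $J$ equal $I$ on the $x$ variables and $-I$ on the $y$ variables. For $\delta>0$, the equation

$$M_\delta^{-1}=A+\delta J-\mathcal S(M_\delta)$$

has a unique real symmetric solution with positive definite $x$ block and negative definite $y$ block. Its limit $M$ as $\delta\downarrow0$ exists (Appendix A). Set

$$B=\kappa M_{x_0x_0},\qquad Q=B-\kappa\,\partial_\kappa B,\qquad k=\operatorname{tr}(I-B),\qquad D=\operatorname{tr}(I-2B+Q).$$

The matrices $B$ and $Q$ approximate the first two moments of $\kappa(\kappa+K)^{-1}$.

**Proposition 3.1.** *For an admissible model, $B^2\preceq Q\preceq B$, and the equation $\lambda/\kappa+k/p=1$ has a unique solution $\kappa$. At this solution, $D\le k\le(1-\rho)p$ for some $\rho>0$ independent of $p$, and*

$$\epsilon(\theta)=\frac{p\,\theta^\top Q\theta+\eta^2D}{p-D}+o(1)\,(1+\|\theta\|^2)\tag{1}$$

*uniformly in $\theta$.*

*Proof of Proposition 3.1.* See Appendices A.1 and A.2. ∎

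Two special cases, both within the family solved in [1], will be useful.

**Corollary 3.1.** *Fix $\kappa>0$, numbers $b_i\in(0,1]$, and an integer $n>k:=\sum_i(1-b_i)$. Put*

$$h_i=b_i(1-b_i),\qquad H=\sum_ih_i,\qquad m=(n-k)/L.$$

*At this $\kappa$, the first-layer model of width $n$ with $\Gamma=\kappa(1-k/n)^{-L}\operatorname{diag}(1/b_i-1)$ has*

$$B=\operatorname{diag}(b_i),\qquad Q=\operatorname{diag}(b_i^2+\sigma h_i),\qquad \sigma=\frac H{H+m}.$$

**Corollary 3.2.** *For every matrix-Gaussian model, $Q=B^2+\sigma B(I-B)$ for some scalar $\sigma\in[0,1]$.*

*Proof of Corollaries 3.1 and 3.2.* See Appendix A.3. ∎

## 4 Which errors can weight structure produce?

The matrix $Q-B^2$ measures the variance caused by the randomness of the features. In a matrix-Gaussian model, a single number $\sigma$ sets its relative size in every direction. General weights can make this variance small in some directions and large in others. We now determine how many neurons this requires.

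A *profile* is a list of pairs $(b_i,r_i)$ with $b_i^2\le r_i\le b_i$, indexed by an orthonormal basis of $\mathbb R^{n_0}$. Write

$$h_i=b_i(1-b_i),\qquad r_i=b_i^2+\sigma_ih_i,\qquad \sigma_i\in[0,1].$$

The profile is *uniform* if all $\sigma_i$ can be taken equal. Define

$$\mu(b,r)=\sup_{s\ge0}\big[(1+2s)(b-r)-s^2(r-b^2)\big]=h\,\frac{1-\sigma}{\sigma},\tag{2}$$

with value $0$ when $h=0$. As a supremum of continuous convex functions, $\mu$ is convex and lower semicontinuous. The totals of a profile are

$$k=\sum_i(1-b_i),\qquad m=\sum_i\mu(b_i,r_i),\qquad D=\sum_i(1-2b_i+r_i).$$

In any basis, the diagonals of $B$ and $Q$ form a profile, and its totals $k$ and $D$ agree with those of Section 3.

**Lemma 4.1.** *For any admissible model, any $\kappa>0$ and any $S\succeq0$,*

$$Lk+L^2\operatorname{tr}(B-Q)+2L\operatorname{tr}S(B-Q)-\operatorname{tr}S^2(Q-B^2)\le N.\tag{3}$$

*Consequently, its profile in every orthonormal basis satisfies*

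$$Lk+L^2m\le N.\tag{4}$$

*Proof of Lemma 4.1.* We prove (3) in Appendix B. Take $S=L\operatorname{diag}(s_i)$ and use $(B^2)_{ii}\ge b_i^2$. Optimizing over the $s_i$ with (2) gives (4). ∎

The models of Corollary 3.1 attain equality in (4) when $H>0$. Since both sides of (4) add under direct sums, it is essentially the only constraint.

**Lemma 4.2.** *Let $N\asymp p$ and $n_0=O(p)$. Consider profiles satisfying (4), with $k\le p$ and $D\le(1-\rho)p$ for a fixed $\rho>0$. For each small $\delta>0$, the following hold for all large $p$.*

*(a) There is an admissible modular model, with $O(\delta^{-2})$ modules and at most $N$ neurons, such that*

$$\sup_{\|\theta\|\le1}\left|\epsilon(\theta)-\frac{p\sum_ir_i\theta_i^2+\eta^2D}{p-D}\right|=O(\delta).$$

*(b) If the profiles are uniform, there is an admissible first-layer model with at most $N$ neurons and $\bar\epsilon=\mathcal E+O(\delta)$, where*

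$$\mathcal E=\frac{\sum_ic_ir_i+\eta^2D}{p-D},\qquad c_i=C_{ii}.\tag{5}$$

*Proof of Lemma 4.2.* See Appendix C. ∎

**Theorem 4.1.** *Consider an admissible model with $N\asymp p$, and fix $\delta>0$. There is an admissible modular model with the same depth and ridge, a bounded number of modules, and at most $N$ neurons, such that*

$$\limsup_{p\to\infty}\ \sup_{\|\theta\|\le1}\big|\epsilon(\theta)-\epsilon_{\rm mod}(\theta)\big|\le\delta .$$

*Proof of Theorem 4.1.* Take the profile in an eigenbasis of $Q$, at the $\kappa$ of Proposition 3.1. That proposition and Lemma 4.1 verify the hypotheses of Lemma 4.2(a). The claim then follows from (1). ∎

The modular model may depend on the ridge and the sample size, and it divides its neurons equally among the layers. It does not depend on the target.

## 5 How much is structure beyond the first layer worth?

Fix a task prior $C$ and a neuron budget $N\asymp p$. Let $\epsilon^*_{\rm all}$ be the infimum of $\liminf_p\bar\epsilon$ over admissible models with at most $N$ neurons. Define $\epsilon^*_{\rm mod}$, $\epsilon^*_{\rm MG}$ and $\epsilon^*_{\rm first}$ in the same way for modular, matrix-Gaussian and first-layer models.

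Rescaling $W_1$ is equivalent to changing $\lambda$. These infima therefore include tuning the ridge, and they also cover the limit $\lambda\downarrow0$ taken after $p\to\infty$.

**Corollary 5.1.** *With $c_i$ the eigenvalues of $C$, and with the minimum taken over profiles,*

$$\epsilon^*_{\rm all}=\epsilon^*_{\rm mod}=\lim_{\rho\downarrow0}\ \liminf_{p\to\infty}\ \min\big\{\mathcal E:\ k\le(1-\rho)p,\ \ Lk+L^2m\le N\big\}.$$

*Proof of Corollary 5.1.* Work in an eigenbasis of $C$. Proposition 3.1 and Lemma 4.1 give the lower bound. Lemma 4.2(a) gives the upper bound. ∎

This problem minimizes a ratio of affine functions over a convex set. Appendix D.1 shows that a minimizer with $m>0$ satisfies

$$\sigma_i=\min\left\{1,\sqrt{\frac{\nu}{c_i+\eta^2+\mathcal E}}\right\}\qquad\text{whenever }0<b_i<1,$$

for some $\nu>0$. The optimal network thus suppresses feature variance most strongly where the prior has most power. By Corollary 3.2, a matrix-Gaussian model cannot vary $\sigma_i$ in this way. The next lemma bounds the resulting loss.

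**Lemma 5.1.** *For any $c_i\ge0$ and any profile with $k<p$ and $m<\infty$, there is a uniform profile with no larger $k$ and $m$ whose value of $\mathcal E$ is at most $25/16$ times as large.*

*Proof of Lemma 5.1.* See Appendix D.1. ∎

**Theorem 5.1.** *For every depth, noise level, task prior and budget $N\asymp p$, the optimal errors of admissible models satisfy*

$$\epsilon^*_{\rm all}=\epsilon^*_{\rm mod}\ \le\ \epsilon^*_{\rm MG}\ \le\ \epsilon^*_{\rm first}\ \le\ \frac{25}{16}\,\epsilon^*_{\rm all}.$$

*Conversely, for every $L\ge1$ and $t<25/16$, there are a noiseless problem with a two-eigenvalue prior and a budget for which $\epsilon^*_{\rm MG}>t\,\epsilon^*_{\rm mod}$.*

*Proof of Theorem 5.1.* The equality is Corollary 5.1, and the next two inequalities follow from inclusions of classes. For the last inequality, take the profile of any admissible model in an eigenbasis of $C$. Apply Lemmas 4.1, 5.1 and 4.2(b), in that order. We construct the extremal problems in Appendix D.2. ∎

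The constant depends on neither the prior nor the ratios $n_0/p$ and $N/p$. Hence, if $\epsilon^*_{\rm first}$ follows a power law along some family of these limiting problems, $\epsilon^*_{\rm all}$ has the same exponent.

## 6 Discussion

For admissible linear Gaussian features with a fixed total number of neurons, we have shown that two operations reproduce the effect of any weight structure. One rescales the input directions. The other assigns separate populations of neurons to different directions. The matrix-Gaussian models of [1] contain the first operation but not the second, which is consistent with their finding that only the first layer helps. Correlations between layers add nothing further once neurons may be reallocated.

Our results have several limits. The norm bound in Assumption 2.1 covers truncated power-law spectra, but not the unbounded spectra also considered in [1]. The constant $25/16$ is approached just above the interpolation threshold, and the gain on other problems may be much smaller. Finally, we fix the total number of neurons rather than each width, and we treat only linear features. Whether a modular equivalence holds for nonlinear features remains open.

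## A Derivation of the learning curves

### A.1 The free model

Write $X=\sum_ag_aA_a$, with real symmetric $A_a$ and independent standard Gaussians $g_a$. Let $X_{\rm f}=\sum_aA_a\otimes s_a$ for a free semicircular family $(s_a)$ with trace $\tau$, and let $\mathbb E_{\rm f}=\mathrm{id}\otimes\tau$. Under $\mathbb E_{\rm f}$, the symbols $W_\ell$ and $K$ denote their free versions.

We use three published facts. Let $\Theta$ be a complex matrix with $\operatorname{Im}\Theta\succeq\delta I$, $\delta>0$.

1. $\|X_{\rm f}\|\le2\|\mathbb EX^2\|^{1/2}$ [12, (1.10)].

2. $\mathbb E_{\rm f}(\Theta+X_{\rm f})^{-1}$ is the unique solution of $T^{-1}=\Theta-\mathcal S(T)$ with $\operatorname{Im}T\prec0$ [13, 14].

3. $\|\mathbb E(\Theta+X)^{-1}-\mathbb E_{\rm f}(\Theta+X_{\rm f})^{-1}\|\le\|\operatorname{Cov}X\|\,\|\mathbb EX^2\|\,\delta^{-5}$ [12, Theorem 2.8].

Assumption 2.1 gives $\|\operatorname{Cov}X\|\to0$. By Gaussian concentration, $\|X\|$ has bounded moments of every order and is bounded with probability tending to one.

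A linear system with matrix $A+X$ can be solved by substituting forward for the $x_\ell$ and backward for the $y_\ell$. What remains is an equation for $x_0$ with matrix $\kappa+K$. Hence $G=(A+X)^{-1}$ exists, and $\|G\|$ is bounded by a polynomial in $\|X\|$ and $1/\kappa$. With $P_\ell=W_\ell\cdots W_1$ and $P_0=I$, the substitution gives

$$G_{x_ix_j}=P_i(\kappa+K)^{-1}P_j^\top,\qquad G_{x_{\ell-1}y_\ell}=P_{\ell-1}(\kappa+K)^{-1}P_L^\top W_L\cdots W_{\ell+1}.\tag{A.1}$$

The same statements hold for $X_{\rm f}$.

Multiply $A+\delta J+X$ on both sides by the diagonal matrix equal to $e^{i\pi/4}$ on the $x$ variables and $e^{-i\pi/4}$ on the $y$ variables. The result has the form $\Theta+X$ with $\operatorname{Im}\Theta\succeq\delta I$. Thus $G_\delta=(A+\delta J+X)^{-1}$ has norm at most $1/\delta$, and Fact 2 identifies $M_\delta=\mathbb E_{\rm f}G_\delta$.

The resolvent identity gives $\|G_\delta\|\le2\|G\|$, and then $\|G_\delta-G\|\le2\delta\|G\|^2$. Therefore $M=\mathbb E_{\rm f}G$, and

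$$M^{-1}=A-\mathcal S(M),\qquad B=\mathbb E_{\rm f}R,\qquad Q=\mathbb E_{\rm f}R^2,\qquad R=\kappa(\kappa+K)^{-1}.\tag{A.2}$$

In particular, $B^2\preceq Q\preceq B$ and $D\le k$. The function $\lambda/\kappa+k/p$ decreases strictly from $\infty$ to $0$. Since $k=O(p/\kappa)$, it equals one at a point $\lambda\le\kappa=O(1)$. This gives $k\le(1-\rho)p$.

Apply Fact 3 to $G_\delta$, let $p\to\infty$, and then let $\delta\downarrow0$. We obtain $\|\mathbb ER-B\|\to0$, locally uniformly in $\kappa$. Both functions have locally bounded second derivatives in $\kappa$, so the difference of their first derivatives also tends to zero. Hence $\|\mathbb ER^2-Q\|\to0$.

Finally, the Gaussian Poincaré inequality shows that $p^{-1}\operatorname{tr}R$ and $p^{-1}\operatorname{tr}R^2$ have variance $O(\|\operatorname{Cov}X\|/p)$.

### A.2 Averaging over the data

This step is standard [4, 7, 15]. We include it to cover singular $K$ and arbitrary targets.

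Condition on $K$ with bounded norm, and choose coordinates in which $K=\operatorname{diag}(t_j)$. Define $\kappa_K$ and $D_K$ by

$$\frac\lambda{\kappa_K}+\frac1p\sum_j\frac{t_j}{t_j+\kappa_K}=1,\qquad D_K=\sum_j\frac{t_j^2}{(t_j+\kappa_K)^2}.$$

With $\Phi=(ZKZ^\top+p\lambda)^{-1}$, the estimator is $F\hat v=KZ^\top\Phi y$. The Marchenko–Pastur theorem [16] and its derivative in $\lambda$ give

$$\operatorname{tr}\Phi=\kappa_K^{-1}+o(1),\qquad p\operatorname{tr}\Phi^2=\frac{\kappa_K^{-2}}{1-D_K/p}+o(1)$$

in probability. By a subsequence argument, this holds uniformly over bounded $K$.

Let $z_j$ be column $j$ of $Z$. A subscript $j$ on $K$ or $\Phi$ means that $t_j$ is set to zero. The Sherman–Morrison formula gives

$$\|KZ^\top\Phi\|_F^2=\sum_j\frac{t_j^2\,z_j^\top\Phi_j^2z_j}{(1+t_jz_j^\top\Phi_jz_j)^2},\qquad 
\|(I-KZ^\top\Phi Z)e_j\|^2=\frac{1+\|K_jZ^\top\Phi_jz_j\|^2}{(1+t_jz_j^\top\Phi_jz_j)^2}.$$

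Each quadratic form here has a matrix of norm $O(1/p)$ that is independent of $z_j$. It therefore differs from its trace by $O(p^{-1/2})$ in every fixed moment. The two expectations are thus

$$\frac{D_K}{p-D_K}+o(1)\qquad\text{and}\qquad\frac p{p-D_K}\,\frac{\kappa_K^2}{(t_j+\kappa_K)^2}+o(1),$$

uniformly in $j$. The first multiplies $\eta^2$ in the error, and the second multiplies $\theta_j^2$. Cross terms vanish by the symmetry $z_j\mapsto-z_j$.

By the concentration in Appendix A.1, $\kappa_K-\kappa\to0$ and $(D_K-D)/p\to0$ in probability. The event that $\|K\|$ is large contributes $o(1)(1+\|\theta\|^2)$, because $\lambda\|\hat v\|^2\le\|y\|^2/p$. Averaging over $K$ proves (1). ∎

### A.3 Independent layers

For independent layers, each $W_\ell$ can be negated without changing the law. Hence $M$ is block diagonal with respect to the groups $x_0,(x_1,y_1),\dots,(x_L,y_L)$.

For a matrix-Gaussian model, the $x_0$ block of (A.2) gives $B=(I+\beta(\kappa)\Gamma_1)^{-1}$ for a scalar $\beta(\kappa)$. If $B(I-B)\ne0$, differentiation shows that $B-Q$ is a multiple of $B(I-B)$. Together with $B^2\preceq Q\preceq B$, which also settles the case $B(I-B)=0$, this proves Corollary 3.2.

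For a first-layer model, first take $\kappa=1$. Then (A.2) reads

$$B=(I+\beta_0\Gamma)^{-1},\qquad M_{(x_\ell,y_\ell)}=\frac1{1+a_\ell\beta_\ell}\begin{pmatrix}a_\ell&-1\\-1&-\beta_\ell\end{pmatrix}\otimes I_n .$$

The scalars are nonnegative and satisfy

$$a_1=\frac{\operatorname{tr}\Gamma B}n,\qquad \beta_L=1,\qquad a_{\ell+1}=\frac{a_\ell}{1+a_\ell\beta_\ell},\qquad \beta_{\ell-1}=\frac{\beta_\ell}{1+a_\ell\beta_\ell}.$$

It follows that $a_\ell\beta_{\ell-1}$ is independent of $\ell$ and equals $a_1\beta_0=k/n$. Hence $(1+a_\ell\beta_\ell)^{-1}=1-k/n$. Restoring $\kappa$,

$$B=\big(I+(1-k/n)^L\,\Gamma/\kappa\big)^{-1}.$$

By monotonicity, the trace of this equation determines $k\in[0,n)$ uniquely. The stated choice of $\Gamma$ therefore gives $B=\operatorname{diag}(b_i)$.

Differentiating in $\kappa$ yields $B-Q=(1-V/m)B(I-B)$, where $V=\operatorname{tr}(B-Q)$. Taking the trace gives $V/m=H/(H+m)$. This proves Corollary 3.1. ∎

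## B Counting neurons

Throughout this appendix, $\langle S,T\rangle=\operatorname{tr}ST$ on real symmetric matrices.

### B.1 An inequality for the stability operator

**Lemma B.1.** *Let $M$ be symmetric and invertible, with $d_+$ positive and $d_-$ negative eigenvalues. Let $\mathcal S(T)=\sum_aA_aTA_a$ with symmetric $A_a$, and set*

$$\mathcal H(T)=M^{-1}TM^{-1}-\mathcal S(T).$$

*Suppose that $\mathcal H(\Psi)\succ0$ for some $\Psi\succ0$. Then $\mathcal H$ is invertible, and for every $Y\succeq0$,*

$$\big\langle M^{-1}+Y,\ \mathcal H^{-1}(M^{-1}+Y)\big\rangle\ge d_+ .$$

*Proof of Lemma B.1.* The statement is invariant under the substitutions $M,\Psi\mapsto PMP^\top,P\Psi P^\top$ and $A_a,Y\mapsto P^{-\top}A_aP^{-1},P^{-\top}YP^{-1}$. We may therefore assume that $M=\operatorname{diag}(I_{d_+},-I_{d_-})$ and that $\Psi$ is diagonal.

Then $\mathcal S(\Psi)\preceq\varrho\Psi$ for some $\varrho<1$. Since $\mathcal S$ preserves the positive semidefinite order, its spectral radius is at most $\varrho$. Since it is self-adjoint, its norm with respect to $\|\cdot\|_F$ is also at most $\varrho$. This step parallels the analysis of the saturated self-energy in [17].

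Split the symmetric matrices into the block-diagonal ones, $\mathcal D$, and the block-off-diagonal ones, $\mathcal O$. The map $T\mapsto MTM$ is the identity on $\mathcal D$ and minus the identity on $\mathcal O$. Hence the quadratic form of $\mathcal H$ is positive definite on $\mathcal D$ and negative definite on $\mathcal O$. Taking a Schur complement shows that $\mathcal H$ is invertible and that

$$\langle T,\mathcal H^{-1}T\rangle\ge0\qquad\text{for }T\in\mathcal D.\tag{B.1}$$

For $O\in\mathcal O$, define

$$\Omega=(I/4+O^2)^{1/2},\qquad \Pi(O)=M/2+O+\Omega .$$

Since $(M/2+O)^2=\Omega^2$, we have $\Pi(O)\succeq0$. The matrix $\Omega$ is block diagonal. The two blocks of $O^2$ share their nonzero eigenvalues, so $\operatorname{tr}M\Omega=(d_+-d_-)/2$. It follows that

$$\operatorname{tr}M\Pi=d_+,\qquad \operatorname{tr}(M\Pi)^2=\|M/2+\Omega\|_F^2-\|O\|_F^2=d_+ .\tag{B.2}$$

Put $\Xi=M^{-1}+Y$. We claim that $\Xi-\mathcal H\Pi(O)\in\mathcal D$ for some $O$. The off-diagonal part of this matrix is

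$$f(O)=O+\big[Y+\mathcal S\Pi(O)\big]_{\mathcal O}.$$

Write $O=O_+-O_-$ for the positive and negative spectral parts. Then $\|\Pi(O)-2O_+\|\le1$, and

$$\langle O,\mathcal S(2O_+)\rangle\ge-2\langle O_-,\mathcal SO_+\rangle\ge-\varrho\|O\|_F^2 .$$

Thus $\langle O,f(O)\rangle\ge(1-\varrho)\|O\|_F^2-c\|O\|_F$ for a constant $c$. This is positive on a large sphere, so Brouwer's theorem gives a zero of $f$.

At that zero, completing the square and using (B.1) and (B.2) gives

$$\langle\Xi,\mathcal H^{-1}\Xi\rangle\ge2\langle\Xi,\Pi\rangle-\langle\Pi,\mathcal H\Pi\rangle=d_++2\langle Y,\Pi\rangle+\langle\Pi,\mathcal S\Pi\rangle\ge d_+ .\qquad∎$$

### B.2 Proof of (3)

Rescale $W_1$ so that $\kappa=1$, and define $\mathcal T(T)=\mathbb E_{\rm f}[GTG]$. By Fact 2 and continuity, the Dyson equation (A.2) persists under small symmetric perturbations of $A$. Differentiating it shows that $\mathcal T=\mathcal H^{-1}$.

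Lemma B.1 therefore applies with $\Psi=\mathcal T(I)$. By (A.1), the $x$ block of the invertible matrix $M$ is positive semidefinite, so $d_+\ge n_0+N$.

Put $E=\mathcal S(M)$ and $V=\operatorname{tr}(B-Q)$. The Dyson equation gives $\mathbb E_{\rm f}[XG]=-EM$, while (A.1) gives $\operatorname{tr}\mathbb E_{\rm f}[XG]=2Lk$. Hence

$$\langle M,E\rangle=-2Lk.\tag{B.3}$$

Now replace $X$ by $e^tX$, which multiplies $\mathcal S$ by $e^{2t}$ and $K$ by $e^{2Lt}$. Differentiating (A.2) at $t=0$ gives

$$\dot M=2\mathcal TE,\qquad \dot B=-2L(B-Q),\qquad \dot k=2LV.$$

Differentiating (B.3) gives $2\langle M,E\rangle+4\langle E,\mathcal TE\rangle=-4L^2V$. Thus

$$(\mathcal TE)_{x_0x_0}=-L(B-Q),\qquad \langle E,\mathcal TE\rangle=Lk-L^2V .$$

Since $\mathcal HM=M^{-1}-E$, we have $\mathcal T(M^{-1})=M+\mathcal TE$. Therefore

$$\langle M^{-1},\mathcal TM^{-1}\rangle=n_0+2N+\langle M,E\rangle+\langle E,\mathcal TE\rangle=n_0+2N-Lk-L^2V.\tag{B.4}$$

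Place $S\succeq0$ in the $x_0$ block, and take $Y=\mathcal S(MSM)\succeq0$. Since $\mathcal H(MSM)=S-Y$, we have $\mathcal TY=\mathcal TS-MSM$. This gives

$$\langle Y,\mathcal TM^{-1}\rangle=\langle S,\mathcal TE\rangle=-L\operatorname{tr}S(B-Q).\tag{B.5}$$

Using $\langle Y,MSM\rangle\ge0$ and then the Cauchy–Schwarz inequality, we also have

$$\langle Y,\mathcal TY\rangle\le\langle S,\mathcal TY\rangle=\operatorname{tr}\mathbb E_{\rm f}\big[(S(R-B))^2\big]\le\operatorname{tr}S^2(Q-B^2).\tag{B.6}$$

Substituting (B.4)–(B.6) into Lemma B.1 proves (3). ∎

## C Realizing a profile

Consider first a uniform group of $d$ directions, with totals $k$, $m$ and $H=\sum h_i$. Apply Corollary 3.1 with

$$b_i'=\delta+(1-\delta)b_i,\qquad n=\big\lceil(1-\delta/2)(k+Lm)+\sqrt p\,\big\rceil .$$

Primes denote quantities of the resulting model. We have

$$k'=(1-\delta)k\le(1-\delta/2)n,\qquad m'=(1-\delta/2)m+O(\delta d+\sqrt p).$$

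The quantity $\sigma H$ equals $f(H,m)=H^2/(H+m)$, with $f(0,0)=0$. This function is $1$-Lipschitz in each variable and satisfies $|m\,\partial_mf|\le H$. Also $|\sigma'-\sigma|H\le|\sigma'H'-\sigma H|+|H'-H|$. Together these give

$$\sum_i|r_i'-r_i|=O(\delta d+\sqrt p).\tag{C.1}$$

For part (b), use this construction with all directions in one group.

For part (a), divide $[0,1]^2$ into squares of side $\delta$, and group directions whose pairs $(b_i,r_i)$ lie in the same square. Replace each pair by its group average. This preserves $k$ and $D$, changes each $r_i$ by at most $\delta$, and does not increase $m$, by convexity. There are then two cases.

- If $d\ge p^{2/3}$, use the construction above. All terms of (C.1) are equal, so $|r_i'-r_i|=O(\delta)+o(1)$.

- If $d<p^{2/3}$, take $b_i'=\delta+(1-\delta)\sqrt{r_i}$ and $n=\lceil p^{3/4}\rceil$. Then $\sigma'\to0$, which gives the same estimate, and $k'\le(1-\delta)k$.

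In both parts, the number of neurons is at most $(1-\delta/2)N+o(p)\le N$. The overall totals satisfy $k'\le(1-\delta)p$ and $D'=D+O(\delta p)$. Use $\kappa=\lambda/(1-k'/p)\le\lambda/\delta$ in every module, so that it is the solution required by Proposition 3.1.

In each module, $n\to\infty$, while $\|\Gamma\|$ and $n^{-1}\operatorname{tr}\Gamma$ are bounded for fixed $\delta$. Since

$$\mathbb E\|W_1\|\le\|\Gamma\|^{1/2}+(n^{-1}\operatorname{tr}\Gamma)^{1/2},$$

and the number of modules is bounded, the model is admissible. Both parts of Lemma 4.2 now follow from (1). ∎

## D The constant 25/16

### D.1 Proof of Lemma 5.1

**Optimality conditions.** If $m=0$, the profile is already uniform. Otherwise, the uniform profiles with no larger $k$ and $m$ form a compact set, so by continuity we may assume $\eta>0$.

Replace the profile by a minimizer of $\mathcal E$ among all profiles with no larger $k$ and $m$. Let $\mathcal E$ now denote the minimum, and put

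$$e=\eta^2+\mathcal E,\qquad w_i=c_i+e.$$

The minimizer also minimizes $\sum c_ir_i+eD$, with value $p\mathcal E$. This is a convex program, and $b_i=r_i=1$ is strictly feasible. Hence there are multipliers $\nu\ge0$ and $\Lambda\ge e$ such that each pair $(b_i,r_i)$ minimizes

$$\mathcal L_i=w_ir-2\Lambda b+\nu\mu(b,r)$$

over the pairs with $\mu<\infty$.

Call $i$ *active* if $0<b_i<1$. If $\nu=0$, no direction is active, since otherwise $r_i$ could be lowered. The profile is then uniform. If $\nu>0$, rescale the $c_i$ and $\eta^2$ so that $\nu=1$.

In terms of $u=1/\sigma-1$, we have $r=b-hu/(1+u)$ and $\mu=hu$. An active direction therefore satisfies

$$u_i=(\sqrt{w_i}-1)_+,\qquad w_i-2\Lambda=(1-2b_i)u_i^2 .$$

Here $u_i=0$ forces $2\Lambda\le1$, whereas $u_i>0$ forces $2\Lambda>1$. So either the profile is uniform, or every active direction satisfies

$$u_i>0,\qquad w_i=(1+u_i)^2,\qquad u_i+b_iu_i^2=\omega:=\Lambda-\tfrac12.\tag{D.1}$$

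Assume the latter. Then

$$w_ir_i=b_i(1+u_i)(1+b_iu_i)\ge\Lambda b_i.\tag{D.2}$$

**Cost of making the profile uniform.** On the active directions, choose new values $b_i'\in(0,1)$ with the same sum, and give them the common parameter $U=m/\sum h_i'$. Leave the other directions unchanged. The new profile is uniform and has the same $k$ and $m$.

Expanding $\mathcal L_i$ about its minimum and summing gives the exact identity

$$\Delta:=\sum w_i(r_i'-r_i)=\sum_{\rm active}\left[u_i^2(b_i'-b_i)^2+\frac{h_i'(u_i-U)^2}{1+U}\right].$$

Moreover, $\mathcal E'-\mathcal E=\Delta/(p-D')$. Using $\mathcal E\le e\le\Lambda$ and (D.2),

$$\mathcal E(p-D')\ge\sum c_ir_i+e(D-D')\ge\sum_{\rm active}(w_ir_i-er_i')\ge\Lambda\sum_{\rm active}(b_i'-r_i')=\frac{\Lambda m}{1+U}.$$

Let $H=\sum h_i$, and let $\langle\cdot\rangle$ denote the average with weights $h_i/H$. Set $x_i=u_i/\omega\in(0,1)$ and $a=\langle x\rangle$, so that $m=H\omega a$. We have shown that

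$$\frac{\mathcal E'}{\mathcal E}-1\le\frac{\mathcal G}a,\qquad \mathcal G:=\frac{(1+U)\Delta}{H\omega^2}.\tag{D.3}$$

**Choice of $b'$.** If $a\ge1/2$, take $b'=b$. Then $\mathcal G=\langle(x-a)^2\rangle\le a(1-a)$, so $\mathcal G/a\le1/2$.

If $a<1/2$, take

$$b_i'=b_i+t_ih_i,\qquad t_i=g(a-x_i),\qquad g=\frac1{2-a}.$$

This is allowed because $\langle t\rangle=0$ and $|t_i|<1$. Write

$$\varphi=\frac{h'}h=1+t-\psi,\qquad \psi=2tb+t^2h .$$

By (D.1), $\omega bx^2=1-x$. Thus $b$ and $t$ both decrease with $x$, so $\langle tb\rangle\ge0$ and $\langle\varphi\rangle\le1$. It follows that $a':=U/\omega=a/\langle\varphi\rangle\ge a$.

Expanding the square in $\Delta$ gives $\mathcal G=\mathcal G_1+a'\mathcal G_2$, where

$$\mathcal G_1=\big\langle x^2(1+t-2tb)\big\rangle,\qquad \mathcal G_2=a-2\langle\varphi x\rangle+\big\langle(1-x)(1-b)t^2\big\rangle .$$

For the first term, $\omega\langle x^2tb\rangle=\langle t(1-x)\rangle\ge0$ and $1+t=g(2-x)$. Since $x(2-x)\le1$, we obtain $\mathcal G_1\le ga$.

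For the second term, put $v=\langle x(1-x)\rangle$ and use

$$-\langle tx\rangle=g\big(a(1-a)-v\big),\qquad \psi\le2t_+\le2ga(1-x),\qquad (x-a)^2\le a^2+(1-2a)x .$$

These give

$$\begin{aligned}\mathcal G_2&\le-a+2ga(1-a)+g^2a^2(1-a)+\big[-2g+4ga+g^2(1-2a)\big]v\\&=-g^2a^2-g(2-g)(1-2a)v\\&\le-g^2a^2 .\end{aligned}$$

Since $a'\ge a$, we conclude that

$$\frac{\mathcal G}a\le g-g^2a^2=\frac9{16}-\frac{(5a-2)^2}{16(2-a)^2}\le\frac9{16}.$$

With (D.3), this proves the lemma. ∎

### D.2 Sharpness

Fix a small $\delta>0$ and take $\eta=0$. Let $P_1$ and $P_2$ be complementary orthogonal projections, and set

$$n_0=(1+\delta^4)p,\qquad \operatorname{rank}P_1=\delta^3p,\qquad C=\tfrac23\delta^2P_1+P_2,\qquad N=(L+L^2\delta)p .$$

Rounding to integers does not affect the limit $p\to\infty$.

**Modular models.** Take a profile that is constant on each of the two subspaces. Let the sums of $b_i$ over them be $\frac35\delta^4p$ and $\frac25\delta^4p$. Let the sums of $\mu$ be $\delta^2p$ and $(\delta-\delta^2)p$. Then $k=p$, and (4) holds.

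On a constant group of $d$ directions with total $m$, we have $\sum r_i\le(\sum b_i)^2(1/d+1/m)$. The two sums of $r_i$ are therefore at most $\frac9{25}\delta^5p$ and $\frac4{25}\delta^7p$, up to factors $1+O(\delta)$. Also,

$$p-D=\sum_i(b_i-r_i)=(1-O(\delta))\,\delta^4p.$$

Lemma 4.2(a) gives

$$\epsilon^*_{\rm mod}\le\left(\tfrac25+O(\delta)\right)\delta^3.\tag{D.4}$$

**Matrix-Gaussian models.** Consider any admissible matrix-Gaussian model within the budget. Set

$$q_j=p^{-1}\operatorname{tr}P_jB,\qquad q=q_1+q_2,\qquad v=p^{-1}\operatorname{tr}(B-Q).$$

Then $1-k/p=q-\delta^4>0$, and

$$1-D/p=q-\delta^4+v\le2q-\delta^4\le q^2/\delta^4 .$$

Corollary 3.2 gives $Q\succeq B^2$ and $Q\succeq\sigma B$. Inequality (4), in an eigenbasis of $B$, gives $v\le\sigma(\delta+q)$.

Suppose that $\mathcal E=\operatorname{tr}(CQ)/(p-D)\le\delta^3$, since otherwise the bound below is immediate. Then $p^{-1}\operatorname{tr}Q\le3\delta q$, so $\sigma\le3\delta$ and $v\ge(1-3\delta)q$. Combining these with $v\le\sigma(\delta+q)$ gives first $q=O(\delta^2)$, and then $\sigma\ge(1-O(\delta))\,q/\delta$.

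By the Cauchy–Schwarz inequality, $p^{-1}\operatorname{tr}P_1Q\ge q_1^2/\delta^3$. Also $p^{-1}\operatorname{tr}P_2Q\ge\sigma q_2$. With $s=q_1/q$, we obtain

$$\mathcal E\ge(1-O(\delta))\,\delta^3\left(\tfrac23s^2+1-s\right)\ge\left(\tfrac58-O(\delta)\right)\delta^3 .$$

The implied constants do not depend on the model, so the same lower bound holds for $\epsilon^*_{\rm MG}$. Its ratio to the upper bound (D.4) tends to $25/16$ as $\delta\downarrow0$. This completes the proof of Theorem 5.1. ∎
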